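# ON THE WORST-CASE COST OF RECYCLING CONJUGATE DIRECTIONS FOR LINEAR SYSTEMS WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ linear systems with the same symmetric positive definite matrix of order $n\ge m$ arrive in sequence. Each is solved to relative residual $\varepsilon\le 1/2$ by conjugate gradients, with the limited memory preconditioner and the initial guess built from all earlier search directions. We show that, in exact arithmetic, the total cost is governed by the *thinned spectra* obtained by keeping every $m$th eigenvalue. If plain conjugate gradients has worst-case iteration count $d$ on the thinned spectrum $\lambda_1,\lambda_{m+1},\lambda_{2m+1},\dots$, then any $m$ right-hand sides cost at most $md(20+15\log d)$ iterations in total. We also prove a lower bound for all deterministic matrix-vector methods that solve the systems in sequence. For every spectrum and every $\varepsilon\le\min\{1/2,\lambda_1/\lambda_m\}$, recycling is then worst-case optimal among these methods, up to an additive $O(m)$ term and a factor logarithmic in the iteration count per system. The logarithm cannot be removed. For equally spaced eigenvalues and a range of tolerances, we obtain the worst-case cost with its exact leading constant.

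**Key words.** preconditioners, conjugate gradient, limited memory, Krylov subspace recycling, worst-case complexity

**AMS subject classifications.** 65F08, 65F10, 65Y20, 41A10

## 1. Introduction.

Consider the systems $Ax=b_j$, $j=1,\dots,m$, where $A$ is symmetric positive definite of order $n\ge m$, and where $b_{j+1}$ becomes known only after system $j$ has been solved. Let $M$ be a symmetric positive definite first-level preconditioner. Gratton, Sartenaer and Tshimanga [13], extending [17], accelerate the conjugate gradient (CG) method on such sequences with the *limited memory preconditioner* (LMP)

$$H=P^TMP+S(S^TAS)^{-1}S^T,\qquad P=I-AS(S^TAS)^{-1}S^T, \tag{1.1}$$

where the columns of $S$ are by-products of earlier solves. They prove that the nonunit eigenvalues of $HA$ interlace those of $MA$, and they observe in experiments that iterations are saved. Interlacing does not say how many are saved, or whether another use of the earlier solves would save more. We study these two questions for the following method.

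DEFINITION 1.1. *Let $0<\varepsilon\le1/2$ and let $S$ be initially empty. For $j=1,\dots,m$, the* accumulated LMP method *runs CG on $Ax=b_j$ with the preconditioner (1.1), starting from $x_0=S(S^TAS)^{-1}S^Tb_j$. It stops at the first $i\ge 0$ for which the residual $r_i=b_j-Ax_i$ satisfies $\|r_i\|_M\le\varepsilon\|b_j\|_M$. It then appends the search directions to $S$. We write $t_j$ for the number of iterations on system $j$, and $N=t_1+\dots+t_m$.*

The method makes exactly $N$ products with $A$, because CG supplies the columns of $AS$. Since $H$ depends only on $\operatorname{range}(S)$, the method covers both the quasi-Newton-LMP and the Ritz-LMP of [13] when all vectors are kept. It is also equivalent to augmented CG with total reuse of Krylov subspaces [9, 10, 12]. Gosselet, Rey and Pebrel [12, Section 3] suggest that total reuse "probably leads to the best reduction in the number of iterations achievable by reusing Krylov subspaces".

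The existing analyses that we know are of three kinds.

- Some bound a single solve, given the quality of the recycled subspace [8, 13, 15, 18].
- Some explain the gain through closeness of the right-hand sides or convergence of Ritz vectors [5, 12, 21].
- Some concern block methods, which need all starting vectors at once [6, 20].

The lower bounds in [7, 19] concern a single system. To our knowledge, the worst-case total cost of a sequence has not been determined in terms of the spectrum. Our answer uses the following quantities.

DEFINITION 1.2. *For a finite nonempty set $\Sigma\subset(0,\infty)$, let $d(\Sigma)$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $|p|\le\varepsilon$ on $\Sigma$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $MA$. For $1\le l\le m$, set*

$$\Lambda_l=\{\lambda_l,\lambda_{l+m},\lambda_{l+2m},\dots\},\qquad d_l=d(\Lambda_l),\qquad \gamma_l=\prod_{i=1}^{l}(\lambda_l/\lambda_i)^{1/m}.$$

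*We call the $\Lambda_l$ the* thinned spectra, *and we set $D=d_1+\dots+d_m$ and $L=\log(1/\varepsilon)$.*

By a theorem of Greenbaum [14], $d(\Sigma)$ is the worst-case number of plain CG iterations needed to reduce the energy norm of the error by the factor $\varepsilon$ on a matrix with spectrum $\Sigma$. Note also that $1=\gamma_1\le\dots\le\gamma_m\le\lambda_m/\lambda_1$.

Let $N_{\rm LMP}$ be the maximum of $N$ over all right-hand sides. Our main result is that, for every spectrum,

$$D\;\le\;N_{\rm LMP}\;\le\;D\Big(20+15\log\frac Dm+\frac{2\log\gamma_m}{L}\Big). \tag{1.2}$$

Moreover, for $M=I$, every deterministic method that solves the systems in sequence needs at least $D/4-m$ products with $A$ on some matrix with these eigenvalues and some right-hand sides. Thus, up to the factor in (1.2), recycling behaves as if the eigenvalues had been dealt out in turn to the $m$ systems, and no such method has a substantially better worst case. We assume no relation between the right-hand sides and no convergence of Ritz vectors. Arithmetic is exact throughout, and logarithms are natural.

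The proof follows a determinant through the whole sequence of solves. This is in the spirit of the step-by-step sum rules of Killip and Simon [16] and of the determinant potential of Byrd and Nocedal [4].

Section 2 proves the determinant identity and the upper and lower bounds, and shows that the factor in (1.2) is needed. Section 3 gives a variant with bounded memory and sharper estimates for particular spectra. Section 4 concludes.

## 2. General properties.

Replacing $A$, $b_j$ and $S$ by $M^{1/2}AM^{1/2}$, $M^{1/2}b_j$ and $M^{-1/2}S$ turns the method into the same method with $M=I$. We therefore assume $M=I$ from now on.

### 2.1. A determinant identity.

For a subspace $\mathcal V$, let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$, and define

$$B_{\mathcal V}=\big(\Pi A^{-1}|_{\mathcal V^\perp}\big)^{-1},\qquad \chi_{\mathcal V}(z)=\det(I-zB_{\mathcal V}^{-1}).$$

The operator $B_{\mathcal V}$ is symmetric positive definite on $\mathcal V^\perp$. An empty determinant equals $1$. The first lemma is the known equivalence with deflated CG [12, 18], in the form that we need.

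LEMMA 2.1. *Let $\mathcal V=\operatorname{range}(S)$ at the start of a solve with right-hand side $b$. The residuals $r_i$ are those of plain CG applied to $B_{\mathcal V}$ with initial residual $r_0=Pb\in\mathcal V^\perp$. After $t$ iterations, the updated range of $S$ is the orthogonal sum $\mathcal V_+=\mathcal V\oplus\mathcal K$, where $\mathcal K=\operatorname{span}(r_0,\dots,r_{t-1})$.*

*Proof.* We have $S^TP=0$ and $AP^T=PA$. For $r\in\mathcal V^\perp$, we have $Hr=P^Tr\in r+\mathcal V$. Hence $AHr=PAr\in\mathcal V^\perp$ and $\Pi A^{-1}(AHr)=r$. On $\mathcal V^\perp$, therefore, $AH$ equals $B_{\mathcal V}$ and the $H$-inner product is the Euclidean one. The Galerkin conditions that define the two sequences of residuals are thus the same. The search directions span $H\mathcal K$, which equals $\mathcal K$ modulo $\mathcal V$. □

The next lemma describes the effect of one solve on the whole spectrum.

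LEMMA 2.2. *In the setting of Lemma 2.1, let $t\ge1$, $B=B_{\mathcal V}$ and $w=\sum_{i=0}^{t-1}r_i/\|r_i\|^2$. Then*

$$\frac{\chi_{\mathcal V_+}(z)}{\chi_{\mathcal V}(z)}=w^T(I-zB^{-1})^{-1}r_0. \tag{2.1}$$

*Proof.* Let $R=(I-zB^{-1})^{-1}=B(B-zI)^{-1}$, and let $X$ be the compression of $R$ to the complexification of $\mathcal K$. The operator $B_{\mathcal V_+}^{-1}$ is the compression of $B^{-1}$ to the orthogonal complement of $\mathcal K$ in $\mathcal V^\perp$. By Jacobi's identity for complementary minors, the left side of (2.1) is $\det X$.

The vectors

$$r_0,\quad (B-zI)r_0,\quad (B-zI)Br_0,\quad\dots,\quad (B-zI)B^{t-2}r_0$$

are obtained from the Krylov basis $r_0,Br_0,\dots,B^{t-1}r_0$ by a unit triangular transformation. The operator $X$ maps them to $Xr_0,Br_0,\dots,B^{t-1}r_0$. Hence $\det X$ is the coefficient of $r_0$ in the expansion of $Xr_0$ in the Krylov basis.

This coefficient is a linear functional on $\mathcal K$. It equals $1$ on each of $r_0,\dots,r_{t-1}$, because residual polynomials equal $1$ at the origin. Since the residuals are orthogonal, the functional is $v\mapsto w^Tv$. Thus $\det X=w^TXr_0=w^TRr_0$. □

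The projector $P$ is oblique, so $\|r_0\|$ can be much larger than $\|b\|$. We now show that it cannot be so on average. A superscript $(j)$ refers to system $j$.

LEMMA 2.3. *With products taken over the $j$ for which $t_j\ge1$,*

$$\prod_j\|r_0^{(j)}\|\le\prod_j(1+\varepsilon)\sqrt{t_j}\,\|b_j\|.$$

*Proof.* Let $v$ be the $N$-dimensional volume spanned by the vectors $y_i^{(j)}=r_{i-1}^{(j)}-r_i^{(j)}$, $1\le i\le t_j$, listed chronologically. By Lemma 2.1, the $N$ residuals $r_{i-1}^{(j)}$ are nonzero and mutually orthogonal. The vector $y_i^{(j)}$ is orthogonal to those that precede $r_{i-1}^{(j)}$, and its component along $r_{i-1}^{(j)}$ has length $\|r_{i-1}^{(j)}\|$. Projecting onto the span of these residuals gives

$$v\ge\prod_j\prod_{i=0}^{t_j-1}\|r_i^{(j)}\|. \tag{2.2}$$

Now fix $j$ and drop the superscript. The volume is unchanged if we replace $y_1,\dots,y_t$ by $r_0-r_t,\dots,r_{t-1}-r_t$. It is also unchanged if we then replace $r_0-r_t$ by $b_j-r_t$, because $b_j-r_0=Ax_0$ lies in the span of the vectors $y$ of earlier solves. We have $\|b_j-r_t\|\le(1+\varepsilon)\|b_j\|$. The Gram determinant of $r_1-r_t,\dots,r_{t-1}-r_t$ is

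$$\Big(1+\sum_{i=1}^{t-1}\frac{\|r_t\|^2}{\|r_i\|^2}\Big)\prod_{i=1}^{t-1}\|r_i\|^2\le t\prod_{i=1}^{t-1}\|r_i\|^2,$$

since $\|r_t\|\le\varepsilon\|b_j\|<\|r_i\|$. The volume spanned by a family is at most the product of the volumes spanned by its parts. Therefore

$$v\le\prod_j\Big((1+\varepsilon)\sqrt{t_j}\,\|b_j\|\prod_{i=1}^{t_j-1}\|r_i^{(j)}\|\Big).$$

Comparison with (2.2) proves the lemma. □

The entire run can now be summarized by one rational function.

PROPOSITION 2.4. *Let $K=(1+\varepsilon)(1+N/m)/\varepsilon$. There are $\xi_1,\dots,\xi_{n-N}>0$ such that*

$$F(z):=\frac{\prod_{k=1}^{n-N}(1-z/\xi_k)}{\prod_{i=1}^n(1-z/\lambda_i)}=\prod_{j=1}^mh_j(z). \tag{2.3}$$

*Here either $h_j=1$ and $C_j:=1$, or $h_j(z)=\sum_kc_{jk}/(1-z/\xi_{jk})$ with $\xi_{jk}>0$, real $c_{jk}$ and $C_j:=\sum_k|c_{jk}|$. Moreover $\prod_jC_j\le K^m$, and*

$$|F(z)|^{1/m}\le K\,\frac{|z|}{|\operatorname{Im}z|}\qquad(z\notin\mathbb R). \tag{2.4}$$

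*Proof.* Let $\mathcal V_j$ be the range of $S$ after system $j$, with $\mathcal V_0=\{0\}$, and set $h_j=\chi_{\mathcal V_j}/\chi_{\mathcal V_{j-1}}$. The product telescopes to (2.3), because $\dim\mathcal V_m=N$. If $t_j=0$, then $h_j=1$. Otherwise, expand (2.1) in an orthonormal eigenbasis of $B$. The Cauchy–Schwarz inequality and the stopping test give

$$C_j\le\|w\|\,\|r_0^{(j)}\|\le\frac{\sqrt{t_j}\,\|r_0^{(j)}\|}{\varepsilon\|b_j\|}.$$

By Lemma 2.3 and the arithmetic–geometric mean inequality,

$$\prod_jC_j\le\prod_{j=1}^m\frac{(1+\varepsilon)(1+t_j)}{\varepsilon}\le K^m.$$

Finally, $\xi/|\xi-z|\le|z|/|\operatorname{Im}z|$ for every $\xi>0$, which gives (2.4). □

Thus $F(0)=1$, the poles of $F$ are eigenvalues of $A$, and $F$ decays like $z^{-N}$ at infinity. Its growth near the real axis is controlled by (2.4). It remains to find how fast such a function can decay.

### 2.2. An upper bound for every spectrum.

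Fix $l$ and let $d=d_l\ge1$. Let $p(z)=\prod_{k=1}^d(1-z/\theta_k)$ satisfy $|p|\le\varepsilon$ on $\Lambda_l$. Replacing each $1/\theta_k$ by the nearest point of $[1/\lambda_n,1/\lambda_l]$ does not increase $|p|$ on $\Lambda_l$. We may therefore assume $\lambda_l\le\theta_1\le\dots\le\theta_d$. From $\varepsilon\ge p(\lambda_l)\ge1-d\lambda_l/\theta_1$ we obtain

$$\theta_1\le2d\lambda_l. \tag{2.5}$$

Define

$$\Omega=\{z\in\mathbb C:|p(z)|>\varepsilon\},\qquad\Gamma=\{z\in\mathbb C:|p(z)|=\varepsilon\},\qquad\mu(z)=\min\Big\{1,\ \min_k|1-z/\theta_k|\Big\}.$$

We first cancel the poles of $F$ in $\Omega$. This is where the thinning enters.

LEMMA 2.5. *There is a polynomial $Q$ of degree $2md$, with $Q(0)=1$, that vanishes at each eigenvalue of $A$ in $\Omega$ to at least its multiplicity, and that satisfies*

$$|Q(z)|^{1/m}\le4d\gamma_l\,\frac{|p(z)|^2}{\mu(z)^2}\qquad\text{whenever }p(z)\neq0. \tag{2.6}$$

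*Proof.* The function $\log|p|$ is concave on each real interval free of zeros of $p$. Hence $\Omega\cap(0,\infty)$ is the union of possibly empty intervals $I_0\subset(0,\theta_1)$ and $I_k\subset(\theta_k,\theta_{k+1})$, $1\le k\le d$, where $\theta_{d+1}=\infty$. None of them meets $\Lambda_l$. Among any $m$ consecutive indices, one is congruent to $l$ modulo $m$. So each $I_k$ contains fewer than $m$ eigenvalues, counted with multiplicity. The interval $I_0$ has left endpoint $0$, so it contains only eigenvalues $\lambda_i$ with $i<l$.

Distribute the eigenvalues in $I_1,\dots,I_d$ among $m$ lists, each with at most one member in each interval. For a given list, let $\nu_k$ be its member in $I_k$, or $\nu_k=\theta_k$ if there is none. Set $q(z)=\prod_k(1-z/\nu_k)$. After common factors are cancelled, the poles and zeros of $q/p$ interlace strictly, starting with a pole. Consequently

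$$\frac{q(z)}{p(z)}=c_0+\sum_k\frac{c_k}{1-z/\theta_k}$$

with nonnegative coefficients. Evaluation at $0$ shows that these sum to $1$. Thus $|q|\le|p|/\mu$.

For $1\le i\le l$, set $\tilde q_i(z)=p(z)(1-z/\lambda_i)/(1-z/\theta_1)$. Since $|\lambda_i-z|\le|\theta_1-z|+\theta_1$, inequality (2.5) gives

$$|\tilde q_i|\le\frac{2\theta_1}{\lambda_i}\,\frac{|p|}{\mu}\le\frac{4d\lambda_l}{\lambda_i}\,\frac{|p|}{\mu}.$$

Let $Q$ be the product of the $m$ polynomials $q$, the $l$ polynomials $\tilde q_i$, and $p^{m-l}$. As $\mu\le1$, the bound (2.6) follows. □

On $\Gamma$, the quantity $\mu$ can be exponentially small in $d$. The next lemma compensates for this at the price of a logarithm. Write $\eta_k=1+1/2+\dots+1/k$ and $\eta_0=0$, so that

$$\sum_{k=1}^s(1+\eta_{k-1})=s\eta_s. \tag{2.7}$$

LEMMA 2.6. *Let $\Phi(z)=\prod_{k=1}^d|1-z/\theta_k|^{1+\eta_{k-1}}$. If $|p(z)|\le1$, then $\Phi(z)\le\mu(z)$.*

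*Proof.* We may assume $p(z)\ne0$. Set $a_k=\log|1-z/\theta_k|$, so that $\sum_ka_k\le0$. The function $x\mapsto|1-xz|^2$ is convex and equals $1$ at $x=0$. Once it exceeds $1$ at some $x>0$, it is therefore increasing. Hence there is an $s$ with $0\le s<d$ such that $a_1\ge\dots\ge a_s>0$ and $a_k\le0$ for $k>s$.

Let $Y=-\sum_{k>s}a_k$. Then $\sum_{k\le s}a_k\le Y$. The weights $1+\eta_{k-1}$ increase with $k$, so Chebyshev's sum inequality and (2.7) give

$$\sum_{k\le s}(1+\eta_{k-1})a_k\le\eta_sY,\qquad\sum_{k>s}(1+\eta_{k-1})a_k\le-(1+\eta_s)Y.$$

Adding, we find $\log\Phi(z)\le-Y\le\log\mu(z)$. □

We can now prove the main upper bound.

THEOREM 2.7. *For every $l\in\{1,\dots,m\}$ and all right-hand sides, the method of Definition 1.1 satisfies*

$$N\le m\,d_l\Big(20+15\log d_l+\frac{2\log\gamma_l}{L}\Big). \tag{2.8}$$

*In particular, $N\le md_1(20+15\log d_1)$.*

*Proof.* Set $\zeta=N/(md)$ and $\rho=\zeta-4-3\eta_d$, and consider

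$$u=\frac1m\log\big|F\,Q\,(p^2-\varepsilon^2)^m\big|+3\log\Phi+\rho\log|p|.$$

The poles of $F$ in $\Omega$ are cancelled by $Q$. Those on $\Gamma$ have order at most $m$, because each $h_j$ has only simple poles. They are real, so they are cancelled by $(p^2-\varepsilon^2)^m$. The functions $\log\Phi$ and $\log|p|$ are harmonic near $\Omega\cup\Gamma$. Hence $u$ is subharmonic in $\Omega$, and $e^u$ is continuous on $\Omega\cup\Gamma$.

At infinity, the coefficient of $\log|z|$ in $u$ is

$$-N/m+2d+2d+3d\eta_d+\rho d=0.$$

So $u$ extends harmonically to infinity, and the maximum principle gives

$$1-\varepsilon^2=e^{u(0)}\le\max_\Gamma e^u. \tag{2.9}$$

Let $z\in\Gamma$ be nonreal. Then

$$|p(z)^2-\varepsilon^2|=2\varepsilon^2|\sin\arg p(z)|\le2\varepsilon^2\sum_k|\sin\arg(1-z/\theta_k)|=2\varepsilon^2\sum_k\frac{|\operatorname{Im}z|}{|\theta_k-z|}.$$

Since $|z|/|\theta_k-z|\le1+\theta_k/|\theta_k-z|\le2/\mu(z)$, it follows that

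$$\frac{|z|}{|\operatorname{Im}z|}\,|p(z)^2-\varepsilon^2|\le\frac{4d\varepsilon^2}{\mu(z)}.$$

We combine this with (2.4), (2.6) and Lemma 2.6. The powers of $\mu$ cancel, and we obtain

$$e^{u(z)}\le16d^2\gamma_lK\varepsilon^{4+\rho}.$$

Nonreal points are dense in $\Gamma$, so this bound holds on all of $\Gamma$. Moreover $K/(1-\varepsilon^2)\le2d(1+\zeta)/\varepsilon$. Thus (2.9) yields

$$(\zeta-3\eta_d-1)L\le\log\big(32d^3\gamma_l(1+\zeta)\big).$$

Now use $L\ge\log2$, $\eta_d\le1+\log d$ and $\log_2(1+\zeta)\le1+\zeta/2$. They give

$$\frac\zeta2\le10+\Big(3+\frac3{\log2}\Big)\log d+\frac{\log\gamma_l}{L},$$

which implies (2.8). □

### 2.3. Lower bounds.

We start with a form of Greenbaum's theorem [14].

LEMMA 2.8. *Let $B$ be symmetric positive definite, with set of eigenvalues $\Sigma$. There is a unit vector $u$ such that $\|p(B)u\|>\varepsilon$ for every real polynomial $p$ with $p(0)=1$ and $\deg p<d(\Sigma)$.*

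*Proof.* Since $d(\Sigma)\le|\Sigma|$, the quantity $\max_\Sigma|p|$ is a norm on the polynomials of degree less than $d(\Sigma)$. Its minimum $E$ subject to $p(0)=1$ exceeds $\varepsilon$. By the Hahn–Banach theorem, there are $c_\lambda$ with $\sum_\lambda|c_\lambda|=1/E$ such that $p(0)=\sum_\lambda c_\lambda p(\lambda)$ on this space. Take $u=\sum_\lambda(E|c_\lambda|)^{1/2}v_\lambda$, where the $v_\lambda$ are unit eigenvectors. If $p(0)=1$, then $\|p(B)u\|\ge\sum_\lambda E|c_\lambda||p(\lambda)|\ge E$. □

By a *sequential method* we mean a deterministic procedure with the following properties.

- It knows $m$, $\varepsilon$ and $\lambda_1,\dots,\lambda_n$, and it accesses $A$ only through products $v\mapsto Av$.
- It receives $b_{j+1}$ only after returning an approximate solution $\hat x_j$ of system $j$.
- It achieves $\|b_j-A\hat x_j\|\le\varepsilon\|b_j\|$ for all right-hand sides and all symmetric $A$ with these eigenvalues.

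Its memory and arithmetic are unrestricted. Let $N_{\rm opt}$ be the least worst-case number of products made by such a method. The method of Definition 1.1 is sequential, so $N_{\rm opt}\le N_{\rm LMP}$.

THEOREM 2.9. *For every spectrum, $N_{\rm LMP}\ge D$ and $N_{\rm opt}\ge D/4-m$.*

*Proof.* Split an orthonormal eigenbasis according to the index modulo $m$. This gives orthogonal invariant subspaces $\mathcal U_l$ with spectra $\Lambda_l$. Choose $u_l\in\mathcal U_l$ by Lemma 2.8, and take $b_l=u_l$. By induction, $\operatorname{range}(S)\subset\mathcal U_1+\dots+\mathcal U_{l-1}$ when system $l$ starts. Then $x_0=0$ and $H$ is the identity on $\mathcal U_l$. The solve is plain CG in $\mathcal U_l$, so $t_l\ge d_l$. This proves the first bound.

For the second, we adapt the resisting oracle of Nemirovsky [19]. Renumber the classes so that $d_1\ge\dots\ge d_m$. The Lanczos processes started from $u_1,\dots,u_m$ give a tridiagonal matrix $J=\operatorname{diag}(J_1,\dots,J_m,J_{m+1})$ with the prescribed eigenvalues. The last block is diagonal and may be empty. For $l\le m$, the block $J_l$ is unreduced, and $\|p(J_l)e_1\|>\varepsilon$ whenever $p(0)=1$ and $\deg p<d_l$. In particular, $J_l$ has order at least $d_l$.

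We set $A=GJG^T$ and choose the columns $g_1,\dots,g_n$ of the orthogonal matrix $G$, in this order, while the method runs. We may assume that the method makes no product while waiting for a right-hand side. Suppose that $k$ columns have been chosen. The rules are as follows, with columns beyond the $n$th omitted.

1. When $Av$ is requested, choose $g_{k+1}$ so that $v\in\operatorname{span}(g_1,\dots,g_{k+1})$, and choose any admissible $g_{k+2}$. Since $J$ is tridiagonal, $Av$ is now determined.
2. When $\hat x_j$ is returned, choose $g_{k+1}$ so that $\hat x_j\in\operatorname{span}(g_1,\dots,g_{k+1})$.
3. When $b_j$ is due, find the first block $J_l$, $l\le m$, none of whose columns has been chosen. Choose the columns up to and including the first one of this block, and let $b_j$ be that column. If there is no such block, let $b_j=0$.

At the end, complete $G$ arbitrarily. All answers are consistent with the resulting $A$.

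Suppose that system $j$ starts in block $l$ and uses $q$ products. At most $2q+2$ columns are chosen during this solve, counting from $b_j$. The part of $G^T\hat x_j$ in block $l$ is thus supported on the first $2q+2$ coordinates of that block. Hence the part of $G^T(b_j-A\hat x_j)$ in block $l$ is $p(J_l)e_1$, with $p(0)=1$ and $\deg p\le2q+2$. Success of the method forces $2q+2\ge d_l$.

Let $l'\le m$ be the last of the first $m$ blocks entered during this solve. If $l'>l$, then also $2q+2\ge d_l+\dots+d_{l'-1}$. Since $d_{l'}\le d_l$, in both cases

$$2q+2\ge\tfrac12(d_l+\dots+d_{l'}).$$

Each of the first $m$ blocks belongs to exactly one of these ranges. Summing over the solves gives the result. □

COROLLARY 2.10. *The bounds (1.2) hold for every spectrum. If in addition $\varepsilon\le1/\gamma_m$, which is the case when $\varepsilon\le\lambda_1/\lambda_m$, then*

$$N_{\rm opt}\le N_{\rm LMP}\le4\,(N_{\rm opt}+m)\Big(22+15\log\frac Dm\Big). \tag{2.10}$$

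*Proof.* Apply Theorem 2.7 to an index $l$ that minimizes $d_l$, so that $md_l\le D$. Then use $\gamma_l\le\gamma_m$ and Theorem 2.9. □

The condition on $\varepsilon$ involves only the $m$ smallest eigenvalues. It always holds if $\lambda_1$ has multiplicity at least $m$, as it does for a modification of the identity by a positive semidefinite matrix of rank at most $n-m$.

### 2.4. Behaviour with respect to existing clusters.

A low-rank modification can split eigenvalue clusters; see [11] for the case of multiple eigenvalues. We show that this effect makes the logarithm in (2.8) and (2.10) necessary. It also shows that recycling a single vector can slow CG down by an unbounded factor, in spite of the interlacing property of [13].

PROPOSITION 2.11. *Let $d\ge2$, let $m$ be even, and let $0<\varepsilon\le1/2$. There is a matrix $A$ with $\gamma_m=1$ and $d_l\le d+1$ for all $l$, on which plain CG meets the stopping test within $d+1$ iterations for every right-hand side, and for which*

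$$N_{\rm LMP}\ge\tfrac12\,m\,d\,\eta_d .$$

*Proof.* We construct the example for $m=2$, with a double smallest eigenvalue. The direct sum of $m/2$ copies then gives the general case.

Let $s_0=0$ and $s_1=1$. For $2\le k\le d$, let

$$n_k=\lceil s_{k-1}/(k-1)\rceil,\qquad s_k=s_{k-1}+n_k+1.$$

Then $s_k/k\ge s_{k-1}/(k-1)+1/k$, so $s_d\ge d\eta_d$. Choose exponents $0=f_1<f_2<\dots<f_{d+1}$ successively, so that for $2\le k\le d$,

$$\sum_{i<k}(s_i-s_{i-1})(f_k-f_i)>(n_k-1)\Big(1+\sum_{i<k}(f_k-f_i)\Big). \tag{2.11}$$

This is possible because the coefficient of $f_k$ on the left, $s_{k-1}$, exceeds its coefficient $(n_k-1)(k-1)$ on the right.

For a parameter $R\to\infty$, set $\theta_k=R^{f_k}$ and $\omega_k=R^{-1}\prod_{i<k}(\theta_i/\theta_k)$. Let $A=A_1\oplus A_2$, where $A_1=\operatorname{diag}(\theta_2,\dots,\theta_{d+1})$. The matrix $A_2$ is diagonal, with the eigenvalue $1$ twice and the eigenvalues $\theta_k(1+i\omega_k)$ for $2\le k\le d$ and $1\le i\le n_k$.

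The polynomial $p(z)=\prod_{k=1}^{d+1}(1-z/\theta_k)$ is $O(1/R)$ on the spectrum. Hence $d_l\le d+1$ for large $R$. Suppose that plain CG has not stopped after $d+1$ iterations on some $b$. The vector $p(A)b$ is an affine combination of the orthogonal residuals $r_0,\dots,r_{d+1}$, so $\|p(A)b\|\ge\varepsilon\|b\|/\sqrt{d+2}$. This is impossible for large $R$.

Now let $\delta=\varepsilon/\sqrt d$ and take $b_1=(\delta,\dots,\delta,1)^T\oplus0$. After one iteration, the relative residual tends to $\delta\sqrt{d-1}<\varepsilon$. So $t_1=1$ for large $R$. By Lemma 2.2, the eigenvalues of $B_{\mathcal V_1}$ are those of $A_2$, together with the zeros of

$$\sum_{k=2}^d\frac{\delta^2}{1-z/\theta_k}+\frac1{1-z/\theta_{d+1}}.$$

There is one zero $\xi_k$ in each interval $(\theta_k,\theta_{k+1})$, $2\le k\le d$, and

$$\xi_k/\theta_k\to1+\frac{\delta^2}{1+(d-k)\delta^2}>1.$$

The set $\Sigma$ of eigenvalues of $B_{\mathcal V_1}$ therefore has $s_d$ elements, of which $s_k-s_{k-1}$ have the order of magnitude of $\theta_k$.

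For $\lambda\in\Sigma$, let $\ell_\lambda=\prod_{\nu\in\Sigma\setminus\{\lambda\}}(1-\lambda/\nu)^{-1}$ be the value at $0$ of the Lagrange basis polynomial. We have $\ell_1\to1$. If $\lambda$ has the order of magnitude of $\theta_k$, $k\ge2$, then

$$|\ell_\lambda|^{-1}\ge c\,\omega_k^{\,n_k-1}\prod_{i<k}(\theta_k/\theta_i)^{s_i-s_{i-1}}$$

with $c>0$ independent of $R$. The right side tends to infinity by (2.11). Hence $\sum_\lambda|\ell_\lambda|\to1$.

Every polynomial $q$ of degree less than $s_d$ with $q(0)=1$ satisfies $\max_\Sigma|q|\ge1/\sum_\lambda|\ell_\lambda|$. Thus $d(\Sigma)=s_d$ for large $R$. Lemmas 2.1 and 2.8 provide $b_2\in\mathcal V_1^\perp$ with $t_2\ge s_d\ge d\eta_d$. □

The term in $\gamma_m$ cannot be dropped from (1.2) either. Take $m^2$ distinct eigenvalues in $[1,1+\varepsilon]$, and one more eigenvalue $\lambda_1\to0$. Then $d_1\le m+1$ and $d_l=1$ for $l\ge2$, so $D\le2m$. The same Lagrange argument shows that the first system alone can take $m^2+1$ iterations.

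## 3. Practical considerations.

### 3.1. Memory requirements and stopping test.

The method of Definition 1.1 keeps every direction. A simple selection rule bounds the memory, however long the sequence is.

COROLLARY 3.1. *Fix $m\le n$ and a threshold $\tau\ge d_1(20+15\log d_1)$, where $d_1$ is defined with this $m$. Modify the method so that it keeps the directions of a solve only if that solve took more than $\tau$ iterations. Then, on any infinite sequence of right-hand sides, at most $m-1$ systems take more than $\tau$ iterations, and $S$ never has more than $m\tau$ columns.*

*Proof.* The solves whose directions are kept form a run of the original method. If there were $m$ of them, their total cost would exceed $m\tau$, contradicting Theorem 2.7. Padding them with zero right-hand sides and applying that theorem again bounds the number of columns. □

The experiments in [13] monitor the energy norm of the error. Suppose that we stop instead when $\|x_i-x^\star\|_A\le\varepsilon\|x^\star\|_A$, where $x^\star$ is the solution. Then $\|r_0\|\le\sqrt{\lambda_n}\|x^\star\|_A$, and $\|r_i\|>\varepsilon\sqrt{\lambda_1}\|x^\star\|_A$ before termination. So $C_j\le\sqrt{\kappa t_j}/\varepsilon$, where $\kappa=\lambda_n/\lambda_1$, and Proposition 2.4 holds with $\sqrt\kappa K$ in place of $K$. Theorem 2.7 therefore holds for this test with $\sqrt\kappa\,\gamma_l$ in place of $\gamma_l$.

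### 3.2. Particular types of spectra.

When the spectrum is described by an interval and outliers, Proposition 2.4 gives a bound without the multiplicative logarithm. It extends to sequences the single-system estimates of Axelsson and Lindskog [1] and the Green function viewpoint of Beckermann and Kuijlaars [2]. For $0<\alpha<\beta$, set $g(\lambda)=0$ on $[\alpha,\beta]$, and define

$$g(\lambda)=\operatorname{arccosh}\frac{|2\alpha\beta/\lambda-\alpha-\beta|}{\beta-\alpha}\quad(\lambda\notin[\alpha,\beta]),\qquad g_\infty=\log\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}\ge2\sqrt{\alpha/\beta}.$$

THEOREM 3.2. *For all $0<\alpha<\beta$ and all right-hand sides, with $K$ as in Proposition 2.4,*

$$N\,g_\infty\le m\log\frac{30K\beta}{\beta-\alpha}+\sum_{i=1}^ng(\lambda_i). \tag{3.1}$$

*Proof.* Let $\omega$ be the arcsine probability measure on $[1/\beta,1/\alpha]$, and let $\ell$ be the length of this interval. The classical formula for its potential reads

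$$\int\log|y-1/\lambda|\,d\omega(y)=\log(\ell/4)+g(\lambda),\qquad\int\log|y|\,d\omega(y)=\log(\ell/4)+g_\infty.$$

Since $F(1/y)=y^N\prod_k(y-1/\xi_k)/\prod_i(y-1/\lambda_i)$ and $g\ge0$, we obtain

$$\int\log|F(1/y)|\,d\omega(y)\ge Ng_\infty-\sum_ig(\lambda_i). \tag{3.2}$$

If $t_j\ge1$, write $h_j(1/y)=C_j\,y\,\varphi(y)$. Here $\varphi(y)=\sum_kc_k/(y-y_k)$, with real $y_k$ and $\sum_k|c_k|=1$. Boole's identity [3] states that, when all $c_k$ are positive and sum to $1$, the set $\{y\in\mathbb R:|\varphi(y)|>s\}$ has length $2/s$. Separating the positive and negative coefficients bounds this length by $4/s$ in our case.

A subset of the interval with length $x\ell$ has $\omega$-measure at most $(4/\pi)\arcsin\sqrt{x/2}\le\sqrt x$. Therefore $\omega\{|\varphi|>4e^v/\ell\}\le e^{-v/2}$ for $v\ge0$, and so $\int\log|\varphi|\,d\omega\le\log(4/\ell)+2$. Using $y\le1/\alpha$ and $4e^2<30$, we find

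$$\int\log|h_j(1/y)|\,d\omega(y)\le\log\frac{30C_j\beta}{\beta-\alpha}.$$

This also holds when $t_j=0$. Summing over $j$ and comparing with (3.2) gives (3.1). □

The sum in (3.1) carries no factor $m$: each outlier is paid for once in the whole sequence. An eigenvalue above $\beta$ costs at most one iteration, because $g(\lambda)<g_\infty$ there.

For a model of data assimilation, suppose that all eigenvalues are at least $1$ and that the $k$th largest is at most $1+\sigma k^{-s}$ for every $k$, where $\sigma,s>0$. Let $L'=\log(60K)$. The choices $\alpha=1$, $\beta=2+\sigma k^{-s}$ and $k=\lceil(\sigma m^2L'^2)^{1/(s+2)}\rceil$ give

$$N=O\big(\sigma^{1/(s+2)}(mL')^{2/(s+2)}+mL'\big).$$

Finally, we consider equally spaced eigenvalues, which model Weyl's law for second-order elliptic operators in two dimensions. Here the thinned spectra give the exact leading constant.

COROLLARY 3.3. *Let $\lambda_i=i$ for $1\le i\le n$. If $n\to\infty$, $L/\log n\to\infty$ and $mL/n\to0$, then*

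$$N_{\rm LMP}=(1+o(1))\,D=(1+o(1))\sqrt{2mnL},\qquad N_{\rm opt}\ge\big(\tfrac14-o(1)\big)N_{\rm LMP}.$$

*Proof.* Apply Theorem 3.2 with $\alpha=mL/2$ and $\beta=n$. The function $g$ decreases on $(0,\alpha)$. Integrating its inverse gives

$$\sum_ig(i)\le\int_0^\alpha g(\lambda)\,d\lambda\le\frac{2\alpha\beta}{\beta-\alpha}\int_0^\infty\frac{ds}{1+\cosh s}=(1+o(1))mL.$$

Since $N\le n$, the first term on the right of (3.1) is also $(1+o(1))mL$. As $g_\infty\ge\sqrt{2mL/n}$, we obtain $N_{\rm LMP}\le(1+o(1))\sqrt{2mnL}$.

For the lower bound, let $\nu=\lfloor n/m\rfloor$, and let $\phi_k$ be the polynomials orthonormal for the counting measure on $\{0,\dots,\nu-1\}$. The explicit formulas for discrete Chebyshev polynomials [22, Section 2.8] give

$$\phi_k(-1)^2=\frac{2k+1}{\nu}\prod_{i=1}^k\frac{\nu+i}{\nu-i}\qquad(k<\nu).$$

Their zeros lie in $(0,\nu-1)$, so $|\phi_k|\le|\phi_k(-1)|$ on $[-1,0]$.

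Suppose that $t=d_l\le\sqrt{2\nu L}$, which is $o(\nu)$, and let $p$ be a corresponding polynomial. The polynomial $x\mapsto p(l+mx)$ is bounded by $\varepsilon$ on $\{0,\dots,\nu-1\}$ and equals $1$ at $-l/m\in[-1,0)$. Expanding it in the $\phi_k$ and applying the Cauchy–Schwarz inequality gives

$$1\le\nu\varepsilon^2\sum_{k\le t}\phi_k(-1)^2\le\varepsilon^2(t+1)^2\exp\frac{t(t+1)}{\nu-t}.$$

Hence $d_l\ge(1-o(1))\sqrt{2\nu L}$ in all cases, uniformly in $l$. Thus $D\ge(1-o(1))\sqrt{2mnL}$, and Theorem 2.9 completes the proof. □

The case $m=1$ shows that plain CG needs $(1+o(1))\sqrt{2nL}$ iterations per system in the worst case. In this regime, recycling therefore divides the worst-case total cost by $(1+o(1))\sqrt m$.

## 4. Conclusion.

For a fixed matrix and in exact arithmetic, we have determined the worst-case cost of the accumulated LMP method up to the logarithmic factor in (1.2). It is the cost of plain CG on the $m$ spectra obtained by dealing out the eigenvalues in turn. The same quantity, up to a constant factor and an additive $m$, bounds from below the cost of every deterministic sequential method. This proves a worst-case form of the suggestion in [12] that total reuse is the best use of earlier solves. Proposition 2.11 shows that the suggestion fails without the logarithmic allowance.

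Several questions remain open. The lower bound does not cover randomized methods, or block methods that see all right-hand sides in advance. We do not know whether some other sequential method attains $O(D)$ whenever $\varepsilon\le1/\gamma_m$. Corollary 3.1 bounds the memory but does not claim that it is used optimally. Rounding errors and changing matrices are not treated.
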